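# A TEST PROBLEM THAT DECIDES THE CONVERGENCE OF DISCRETE APPROXIMATIONS TO LIPSCHITZ CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrary linear integration schemes with a separate control at each function evaluation are applied to fixed time control problems with Lipschitz data, bounded dynamics and no state constraints. No stability, sign or order conditions are imposed on the scheme. A sequence of schemes gives convergent optimal costs for all these problems if and only if it does so for one explicit problem, which has a scalar control and tests the chain rule for a cubic. For problems with convex velocity sets, the worst error over all state dimensions, when small, is within constant factors of a cut-norm distance between the scheme and Euler's method with vanishing steps. A small error $\varepsilon$ on a second test problem guarantees an error $O(\sqrt\varepsilon)$ throughout this class, and the exponent is sharp. Collocation at $N$ Legendre or Chebyshev points has worst error of order $1/N$ in this class, which no scheme improves.

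## 1. Introduction

This paper determines which integration schemes may be used to discretize the problem

$$\text{minimize } \varphi(x_0(1),x(1)):\quad \dot x_0=f_0(x,u),\quad \dot x=f(x,u),\quad x_0(0)=0,\quad x(0)=z. \tag{1}$$

Here $x_0(t)\in R$, $x(t)\in R^n$, and $u$ is measurable with values in a nonempty set $U\subset R^m$, possibly all of $R^m$. Norms are Euclidean. The data are continuous, and for some $L\ge1$,

$$|f(x,u)|\le L,\quad |f_0(z,u)|\le L,\quad f_0(\cdot,u),\ f(\cdot,u),\ \varphi\ \text{ have Lipschitz constant } L. \tag{2}$$

Write $X=(x_0,x)$, $F=(f_0,f)$, $Z=(0,z)$, and let $J$ be the infimum in (1). The problem has *convex velocities* if every set $F(x,U)$ is convex.

A *scheme* $S$ consists of any real $N\times N$ matrix $A$ and any vector $b\in R^N$. Its discrete problem is to minimize $\varphi(Y)$ subject to

$$y_i=z+\sum_j a_{ij}f(y_j,v_j),\qquad Y=Z+\sum_j b_jF(y_j,v_j),\qquad v_j\in U. \tag{3}$$

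By Brouwer's theorem, (3) is solvable for every choice of controls. Let $J_S$ be the infimum over all controls and solutions. Runge–Kutta, multistep, general linear and collocation methods take this form, on any grid, when their function evaluations are listed in one sequence, including those of the starting procedure.

Hager [12] found that a good integration scheme can be a bad scheme for (1). Milne's methods failed on his test problems, while methods of lower order succeeded. High order estimates have since been obtained, under regularity and coercivity assumptions, for Runge–Kutta methods [3], [13], peer methods [16] and Gauss collocation [14]. Consistent Runge–Kutta approximations are studied in [18], and multistep methods for differential inclusions in [21]. For Lipschitz data, Euler's method has first order accuracy; see Dontchev and Farkhi [7], and Sandberg [17] for nonconvex velocities.

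Each of these results concerns a particular family of schemes. The survey [4] points out that direct methods lack the analogue of Lax's convergence principle. Such an analogue is given here, in necessary and sufficient form, for the optimal cost.

Let $b_i^\pm=\max(\pm b_i,0)$, and call $[-1,1]^N$ *the cube*. The *defect* of $S$ is

$$\delta=\Big|1-\sum_i b_i\Big|+\sum_i b_i^-+\sum_i b_i^2+\min\ \max_{g}\ \sum_i|b_i|\,\Big|\sum_j a_{ij}g_j-\sum_{j<i}b_jg_j\Big|. \tag{4}$$

The maximum is over the cube and the minimum is over all numberings of the evaluations. The last term is, within a factor 4, a weighted cut norm [10] of the difference between $A$ and the matrix of Euler's method with steps $b_i$. Section 2 proves that $\delta$ measures the worst error of $S$ on problems with convex velocities.

The test problem is as follows. Let

$$q(s)=s+\min(s^2,|s|),\qquad Q(s)=\tfrac12s^2+\tfrac13s^3,\qquad \Gamma=\{(Q(s),1,s):|s|\le1\},$$

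and consider

$$\text{(T1)}\qquad \text{minimize } -\operatorname{dist}(X(1),\Gamma):\quad \dot x_0=u\,q(x_2),\quad \dot x_1=1,\quad \dot x_2=u,\quad X(0)=0,\quad |u|\le1 .$$

By the chain rule every trajectory ends on $\Gamma$, so $J=0$. Section 4 proves that convergence on (T1) alone implies convergence on every problem satisfying (2). In particular, the test forces the scheme to be asymptotically causal, although no direction of time is built into (3). Its role resembles that of the patch test for finite elements [20]. Section 3 obtains sharp rates from a variant of (T1), and § 5 treats particular schemes.

## 2. The worst error of a scheme

Let $e(S)$ be the supremum of $|J_S-J|$ over all problems with $L=1$ and convex velocities, in all dimensions. Let $\bar e(S)$ be the same supremum without convexity.

Denote the sum of the first two terms of (4) by $\beta$. When $\beta\le\frac12$, the numbers $w_i=b_i^+/\sum_j b_j^+$ are nonnegative, have sum 1, and satisfy

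$$w_i\le2|b_i|,\qquad |b_i-w_i|\le|b_i|,\qquad \sum_i|b_i-w_i|\le2\beta. \tag{5}$$

The following notation is used throughout:

$$t_i=\sum_{j\le i}w_j,\quad I_i=[t_{i-1},t_i),\quad \langle g\rangle=\sum_i w_ig_i,\quad (Eg)_i=\sum_{j<i}w_jg_j,\quad c=A\mathbf 1 .$$

Products and functions of vectors indexed by the evaluations are taken componentwise, and $\|b\|=(\sum b_i^2)^{1/2}$.

Steps 1 and 2 bound the error by the defect. There it is assumed that $\delta\le\frac12$, the numbering attains the minimum in (4), and $C$ depends only on $L$. Steps 3 and 4 bound the defect by the error, with absolute constants.

*Step 1. From a discrete trajectory to a continuous one.* Grothendieck's inequality [1] states that, for any real matrix $M$, the maximum of $\sum M_{ij}\,k_i\cdot g_j$ over vectors in a Euclidean unit ball is at most twice its maximum over scalars in $[-1,1]$.

Let $(y,v)$ satisfy (3). Set $\eta_i=z+\sum_{j<i}w_jf(y_j,v_j)$ and $r_i=y_i-\eta_i$. Grothendieck's inequality, (4) and (5) give

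$$\sum_i|b_i||r_i|\le 2L\delta+2L\beta\sum_i|b_i|\le C\delta. \tag{6}$$

Let $X$ be the trajectory of the step control equal to $v_i$ on $I_i$, and put $d_i=|x(t_{i-1})-\eta_i|$. On $I_i$ we have $|x(t)-y_i|\le d_i+Lw_i+|r_i|$. Hence

$$d_{i+1}\le d_i+Lw_i(d_i+Lw_i+|r_i|),$$

and Gronwall's inequality yields $d_i\le C\delta$. Moreover $|F(y_i,v_i)|\le C(1+|r_i|)$. By (5) and (6), replacing $b$ by $w$ therefore changes $Y$ by at most $C\delta$. It follows that

$$\sum_i\int_{I_i}|x(t)-y_i|\,dt+|X(1)-Y|\le C\delta. \tag{7}$$

*Step 2. From a continuous trajectory to a discrete one.* This step uses variable step forms of the Euler estimates in [7], [11]. Let $X$ be the trajectory of any control $u$. We choose $v_i$ successively and define

$$W_1=Z,\qquad W_{i+1}=W_i+w_iF(\zeta_i,v_i),$$

where $\zeta_i$ is the $x$-part of $W_i$. If $w_i=0$, then $v_i$ is arbitrary. Otherwise let $\bar F_i$ be the mean of $F(\zeta_i,u(t))$ over $I_i$. The bounded vectors $D_i=W_i-X(t_{i-1})$ satisfy

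$$D_{i+1}=D_i+w_i\big(F(\zeta_i,v_i)-\bar F_i\big)+\rho_i,\qquad |\rho_i|\le Cw_i(|D_i|+w_i). \tag{8}$$

With convex velocities, choose $v_i$ so that $F(\zeta_i,v_i)=\bar F_i$. Then $|D_{N+1}|\le C\|w\|^2\le C\delta$.

In general, choose $v_i$ among the values of $u$ on $I_i$ so that $D_i\cdot(F(\zeta_i,v_i)-\bar F_i)\le0$. Squaring (8) gives $|D_{i+1}|^2\le(1+Cw_i)|D_i|^2+Cw_i^2$, whence $|D_{N+1}|\le C\|b\|$.

Now solve (3) with these controls. Step 1 applies to this solution and also, with $r_i=0$, to the Euler sequence. Both are compared with the same step control. Thus $|Y-W_{N+1}|\le C\delta$.

The next lemma removes negative weights from the remaining arguments.

**LEMMA 2.1.** *Suppose that $\beta\le\kappa\le\frac12$ and that*

$$\sum_i|b_i|\,(|(Ag)_i|-8)_+\le\kappa \tag{9}$$

*for all $g$ in the cube. Then, for these $g$ and for any numbering,*

$$\sum_i|b_i-w_i|\,(1+|(Ag)_i|)\le19\kappa, \tag{10}$$

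$$\delta\le C\Big(\kappa+\|w\|^2+\max_g\langle|Ag-Eg|\rangle\Big). \tag{11}$$

*Proof.* Use $1+|s|\le9+(|s|-8)_+$ and (5) to obtain (10). By (5) and (10), replacing $b$ by $w$ in the last two terms of (4) changes them by $O(\kappa)$. This gives (11). □

*Step 3. The weights and the nodes.* Number the evaluations so that $c_1\le\dots\le c_N$. The problems in this step and the next have $z=0$, $L\le3$, convex velocities, and $f$ independent of $x$. Dividing $x$, $x_0$ and $\varphi$ by 3, 9 and 27 makes $L=1$. Their errors are thus at most $\varepsilon=27e(S)$, which we suppose small.

Take the cost $x(1)$, first with $\dot x=1$ and then with $\dot x=u\in[-1,1]$. This gives $|1-\sum b_i|\le\varepsilon$ and $\sum|b_i|\le1+\varepsilon$, so $\beta\le2\varepsilon$.

Next take $\dot x=u_1$ and $\dot x_0=u_2(|x|-1)_+$, with $u\in[-1,1]^2$ and cost $x_0(1)$. Then $J=0$, while

$$J_S=-\max_g\sum_i|b_i|(|(Ag)_i|-1)_+ .$$

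Hence Lemma 2.1 applies with $\kappa=2\varepsilon$.

Finally take $\dot x=1$, $\dot x_0=\theta(x)$ and cost $x_0(1)$, where $\theta$ is 1-Lipschitz and $\theta(0)=0$. By (10), $|\langle\theta(c)\rangle-\int_0^1\theta|\le C\varepsilon$. By Kantorovich duality on the line, the supremum of the left side over $\theta$ is the $L^1$ distance between the quantile functions of the two measures, namely $\sum_i\int_{I_i}|c_i-t|\,dt$. Each of these integrals is at least $w_i^2/4$. Therefore

$$\|w\|^2+\sum_iw_i\big(|c_i-t_{i-1}|+|c_i-t_i|\big)\le C\varepsilon. \tag{12}$$

*Step 4. A problem that records the Euler sums.* As in Spijker's theory of contractivity [19], the next problem is allowed to depend on the scheme. Fix $g$ in the cube. Let $G$ be the continuous function with $G(0)=0$, slope $g_i$ on $I_i$, and slope 0 outside $[0,1]$. Thus $G(t_{i-1})=(Eg)_i$. Define vectors $\omega^j,\xi^*\in R^N$ by

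$$\omega^j_i=\sqrt{w_i}\ \ (i>j),\qquad \omega^j_i=0\ \ (i\le j),\qquad \xi_i^*=\sqrt{w_i}\,(Eg)_i .$$

Then $|\omega^j|\le1$ and $\xi^*=\sum_jw_jg_j\omega^j$. With $u$ in the unit simplex of $R^N$, minimize $x_0(1)+|\xi(1)-\xi^*|$ subject to

$$\dot x_0=\sum_ju_j|x_1-t_j|-|x_2-G(x_1)|,\quad \dot x_1=1,\quad \dot x_2=\sum_ju_jg_j,\quad \dot\xi=\sum_ju_jg_j\omega^j .$$

For a measurable control set $\Xi_i=\int_0^1\sum_{j<i}u_jg_j\,ds$, so that $\xi_i(1)=\sqrt{w_i}\,\Xi_i$. If $t\in I_i$, then $j<i$ is equivalent to $t_j\le t$. Hence

$$x_2(t)-\Xi_i=\int_0^1\sum_ju_j(s)g_j\,(1_{s\le t}-1_{t_j\le t})\,ds .$$

Take absolute values and integrate in $t$. Since $\sum w_i|\Xi_i-(Eg)_i|\le|\xi(1)-\xi^*|$, the triangle inequality gives

$$\int_0^1|x_2-G|\,dt\le\int_0^1\sum_ju_j(s)|s-t_j|\,ds+|\xi(1)-\xi^*|+\tfrac12\|w\|^2 .$$

By (12), this says that $J\ge-C\varepsilon$.

In the discrete problem, let $v_j$ be the $j$th vertex of the simplex. At evaluation $i$, the states $x_1$ and $x_2$ then equal $c_i$ and $(Ag)_i$. The final value of $\xi$ is within $2\beta$ of $\xi^*$. By (10) and (12),

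$$J_S\le\sum_ib_i\big(|c_i-t_i|-|(Ag)_i-G(c_i)|\big)+2\beta\le C\varepsilon-\langle|Ag-Eg|\rangle .$$

Since $J-J_S\le\varepsilon$, we conclude that

$$\langle|Ag-Eg|\rangle\le C\varepsilon. \tag{13}$$

These steps combine as follows.

**THEOREM 2.1.** (i) *If $\delta\le\frac12$, then every problem satisfying* (2) *has $|J_S-J|\le C(\delta+\|b\|)$. With convex velocities, $|J_S-J|\le C\delta$. The constant depends only on $L$.*

(ii) *There is an absolute constant $c_*>0$ such that every scheme satisfies*

$$e(S)\ge c_*\min(1,\delta),\qquad \bar e(S)\ge c_*\min(1,\delta+\|b\|).$$

*Proof.* Steps 1 and 2 give the bounds of (i) for the Hausdorff distance between the continuous and discrete sets of endpoints. Since $\varphi$ is Lipschitz, (i) follows.

In (ii) only small errors need be considered. The first inequality follows from (11)–(13). For the second, take $\dot x=u$, where $U$ consists of the coordinate vectors of $R^n$, with cost $|x(1)|$. Then $J\le n^{-1/2}$, whereas $J_S\ge\|w\|-2\beta\ge\|b\|-4\beta$. Let $n\to\infty$, and use $\beta\le\delta\le Ce(S)\le C\bar e(S)$. □

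With $s=\sum b_i$, we have $\delta\ge|1-s|+s^2/N\ge3/(4N)$. Thus no scheme has worst error $o(1/N)$.

The proof also shows that, when $\delta$ is small, sorting by $c_i$ gives (4) to within a constant factor. For a fixed numbering, the maximum in (4) is computable within a factor 2 by semidefinite programming [1].

## 3. Rates from a test problem

Let (T2) be the problem obtained from (T1) by adding a control $u'\in[0,1]$ and setting

$$\text{(T2)}\qquad \dot x_0=u\,q(x_2)+u'(x_2-x_1)_+ .$$

The new term vanishes on continuous trajectories, so again $J=0$. Both problems satisfy (2) and have convex velocities. Let $\varepsilon_1\le\varepsilon_2$ be their errors. Each is the greatest distance of a discrete endpoint from $\Gamma$.

In this section and the next, the evaluations are sorted by $c_i$. A hat denotes truncation to $[-8,8]$.

**LEMMA 3.1.** *Suppose $\varepsilon_1\le\varepsilon$, where $\varepsilon$ is below a suitable absolute constant. Then Lemma 2.1 applies with $\kappa=C\varepsilon$. Moreover, for $g^1,g^2,g^3$ in the cube and $y^l=Ag^l$,*

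$$\langle|y^1-\hat y^1|\rangle=O(\varepsilon), \tag{14}$$

$$\langle g^1y^2\rangle+\langle g^2y^1\rangle=\langle g^1\rangle\langle g^2\rangle+O(\varepsilon), \tag{15}$$

$$\langle g^1\hat y^2\hat y^3\rangle+\langle g^2\hat y^1\hat y^3\rangle+\langle g^3\hat y^1\hat y^2\rangle=\langle g^1\rangle\langle g^2\rangle\langle g^3\rangle+O(\varepsilon). \tag{16}$$

*Proof.* For discrete controls $g$ in (T1), put $y=Ag$ and $s=\sum b_ig_i$. The point

$$\Big(\sum_i b_ig_iq(y_i),\ \sum_i b_i,\ s\Big)$$

is within $\varepsilon$ of $\Gamma$. Choose signs $\sigma_i=\pm1$ with $\sigma_ib_i=|b_i|$. Taking $g=\sigma$ shows that $\beta\le2\varepsilon$.

For every $g$, the first coordinate is $Q(s)+O(\varepsilon)$. Write $H(y)=\min(y^2,|y|)$. Comparison of $g$ with $-g$ gives

$$\sum_ib_ig_iy_i=\tfrac12s^2+O(\varepsilon),\qquad \sum_ib_ig_iH(y_i)=\tfrac13s^3+O(\varepsilon). \tag{17}$$

Apply the second relation to $g/2$, multiply by 8, and subtract the relation for $g$. The result is

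$$\sum_ib_ig_i\,[4H(y_i/2)-H(y_i)]=O(\varepsilon).$$

The bracket is nonnegative, and it equals $|y_i|$ when $|y_i|\ge2$. Hence $\sum|b_i|(|y_i|-2)_+\le C\varepsilon$ whenever all $\sigma_ig_i\ge\frac12$. An arbitrary $g$ in the cube is twice the difference of the two vectors $(3\sigma\pm g)/4$, which are of this kind. This proves (9) with $\kappa=C\varepsilon$, and (14) follows.

By (10), $b$ may now be replaced by $w$ in (17). Polarizing the first relation gives (15).

In the second relation take $g=(\pm g^1\pm g^2\pm g^3)/24$. Since $H$ is Lipschitz, (14) allows $Ag$ to be replaced by $(\pm\hat y^1\pm\hat y^2\pm\hat y^3)/24$. This vector has entries in $[-1,1]$, where $H$ is the square. Multiply by the product of the three signs and sum over all choices to obtain (16). □

For sets $P,R$ of indices define

$$w(P)=\langle1_P\rangle,\qquad \mu(P,R)=\langle1_P\,A1_R\rangle,\qquad \mu_0(P,R)=\langle1_P\,E1_R\rangle .$$

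Splitting sign vectors into their positive and negative parts shows that

$$\max_g\langle|Ag-Eg|\rangle\le4\max_{P,R}|\mu(P,R)-\mu_0(P,R)|. \tag{18}$$

Divide the indices into consecutive blocks $B_1,\dots,B_M$, some possibly empty. Write $P_l=P\cap B_l$ and $P_{>l}=\bigcup_{k>l}P_k$. By (15),

$$\mu(P_{>l},R_l)=w(P_{>l})w(R_l)-\mu(R_l,P_{>l})+O(\varepsilon).$$

The product on the right is $\mu_0(P_{>l},R_l)$, and $\mu_0(P_l,R_{>l})=0$. Consequently

$$|\mu(P,R)-\mu_0(P,R)|\le\sum_l\Big(|\mu(P_l,R_{>l})|+|\mu(R_l,P_{>l})|+|\mu(P_l,R_l)|+w(B_l)^2\Big)+CM\varepsilon. \tag{19}$$

The extra control in (T2) makes $\mu$ almost nonnegative, so that the scheme resembles a weighted tournament. The next proof adapts the fact that a tournament whose scores have nearly maximal variance is nearly transitive [8], [15].

**THEOREM 3.1.** *If $\varepsilon_2$ is below a suitable absolute constant, then $\delta\le C\sqrt{\varepsilon_2}$. Hence every problem satisfying* (2) *has*

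$$|J_S-J|\le C(L)\,\varepsilon_2^{1/2}\quad\text{with convex velocities},\qquad |J_S-J|\le C(L)\,\varepsilon_2^{1/4}\quad\text{in general}.$$

*Neither exponent can be increased.*

*Proof.* Let $\varepsilon\ge\varepsilon_2$ be small and positive. Compare $u'\equiv1$ with $u'\equiv0$ for the same $g$, and use (10). This gives $\langle(Ag-c)_+\rangle\le C\varepsilon$. With $g=\mathbf 1-1_R$ we obtain

$$\mu(P,R)\ge-C_0\varepsilon\quad\text{for all }P,R. \tag{20}$$

By additivity, it follows that

$$|\mu(P,R)|\le\mu(P',R')+C\varepsilon\quad\text{whenever }P\subset P',\ R\subset R'. \tag{21}$$

Put $\pi_i=\mu(\{j\le i\},\{j>i\})+C_0\varepsilon\ge0$. Let $c(t)=c_i$ on $I_i$, and let $p(t)=\int_0^t(c(s)-s)\,ds$. By (15),

$$p(t_i)=\pi_i+O(\varepsilon),\qquad p(1)=O(\varepsilon).$$

Since $p''=-1$ inside each $I_i$, we have $p\ge-C\varepsilon$ everywhere.

Taking all three vectors equal to $\mathbf 1$ in (16) gives $\int\hat c^2=\frac13+O(\varepsilon)$. Together with (14), this yields

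$$\int_0^1p'\,(t+\hat c)\,dt=\int_0^1(\hat c^2-t^2)\,dt+O(\varepsilon)=O(\varepsilon).$$

Integration by parts gives $\int p\,dt+\int p\,d\hat c=O(\varepsilon)$. The measure $d\hat c$ is nonnegative and has mass at most 16. Thus $\int p\,dt\le C\varepsilon$. Since

$$\int_{I_i}p\,dt=\tfrac12w_i\big(p(t_{i-1})+p(t_i)\big)+\tfrac1{12}w_i^3,$$

we obtain

$$\sum_iw_i\pi_i+\sum_iw_i^3\le C\varepsilon,\qquad \|w\|^2\le\Big(\sum_iw_i^3\Big)^{1/2}\le C\sqrt\varepsilon. \tag{22}$$

Let $K=\lceil\varepsilon^{-1/2}\rceil$. For $l=1,\dots,K$, choose $i_l$ to minimize $\pi_i$ among those $i$ for which $I_i$ meets $[(l-1)/K,l/K)$. These indices are nondecreasing, and by (22),

$$\sum_l\pi_{i_l}\le K\sum_iw_i\pi_i\le C\sqrt\varepsilon .$$

Use the $K+1$ blocks $B_l=\{i:i_{l-1}<i\le i_l\}$, where $i_0=0$ and $i_{K+1}=N$. For $l\le K$ we have $w(B_l)\le2/K+w_{i_l}$, and the last block has weight at most $1/K$. Nonempty blocks have distinct last indices, so $\sum w(B_l)^2\le C\sqrt\varepsilon$.

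By (21), the first two terms of the $l$th summand in (19) are each at most $\pi_{i_l}+C\varepsilon$, and they vanish for the last block. By (21) and (15), the third term is at most $\frac12w(B_l)^2+C\varepsilon$. Hence (19) is $O(\sqrt\varepsilon)$. Now (11), (18) and (22) give $\delta\le C\sqrt\varepsilon$. The error bounds follow from Theorem 2.1 and $\|b\|\le\sqrt\delta$.

For sharpness, take the implicit midpoint rule with step $h$. Here $|(Ag)_i|\le c_i\le1$, so the extra term in (T2) vanishes. Each step integrates $q$ with an error of size $|hg_i|^3/12$, whence $\varepsilon_2\le h^2/12$. But $\delta\ge\|b\|^2=h$. Theorem 2.1 therefore gives $e(S)\ge c_*h$ and $\bar e(S)\ge c_*\sqrt h$. □

## 4. The equivalence theorem

Problem (T1) does not supply (20), and causality has to be derived from (15) and (16) alone. Relation (24) below is an asymptotic form of the identity for integration operators associated with Baxter [2].

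**LEMMA 4.1.** *If $\varepsilon_1\to0$ along a sequence of schemes, then $\delta\to0$.*

*Proof.* All vectors may vary with the scheme. A vector is called *bounded* if its entries are bounded uniformly along the sequence, and $g\simeq k$ means $\langle|g-k|\rangle\to0$.

By (14) and scaling, for every bounded $g$ there is a bounded $\tilde g\simeq Ag$. Relations (15) and (16) hold with error $o(1)$ for bounded vectors. In them, any such representatives may stand for the $y^l$ and $\hat y^l$.

*Step 1. Continuity and the product rule.* Apply (15) to $g$ and $k=\operatorname{sign}(Ag)$. Since $\tilde k$ can be taken bounded by 8,

$$\langle|Ag|\rangle\le9\langle|g|\rangle+o(1). \tag{23}$$

Next let $g,k$ be any bounded vectors, and put $a=g\tilde k+k\tilde g$. For $r$ in the cube, two applications of (15) and one of (16) give

$$\langle r\,Aa\rangle=\langle r\rangle\langle g\rangle\langle k\rangle-\langle a\tilde r\rangle+o(1)=\langle r\tilde g\tilde k\rangle+o(1).$$

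Choose $r=\operatorname{sign}(Aa-\tilde g\tilde k)$. Then

$$A(g\tilde k+k\tilde g)\simeq\tilde g\tilde k. \tag{24}$$

*Step 2. Functions of the nodes.* Let $\tau\simeq c$ be bounded. We claim that

$$A(\tau^{j-1})\simeq\tau^j/j,\qquad \langle\tau^{j-1}\rangle\to1/j\qquad(j\ge1). \tag{25}$$

Both statements hold for $j=1$. Given them for $j$, take $g=\tau^{j-1}$, $\tilde g=\tau^j/j$, $k=\mathbf 1$ and $\tilde k=\tau$. Then (24) gives the first statement for $j+1$, and (15) gives the second.

By convergence of moments, the distribution of $\tau$ under the weights $w$ tends to the uniform distribution on $[0,1]$. In particular, $\|w\|^2\le\max w_i\to0$. We may also, from now on, take $\tau$ to be $c$ truncated to $[0,1]$.

Let $\theta$ be the indicator of an interval in $[0,1]$, and let $\psi$ be a polynomial. By (23), (25) and convergence in distribution,

$$\limsup\Big\langle\Big|A\theta(\tau)-\int_0^\tau\theta\Big|\Big\rangle\le10\int_0^1|\theta-\psi| .$$

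The right side can be made arbitrarily small. Hence $A\theta(\tau)\simeq\int_0^\tau\theta$.

*Step 3. Causality.* Fix $M$ and partition $[0,1]$ into $M$ equal intervals. Let $B_l$ consist of those $i$ for which $\tau_i$ lies in the $l$th interval, and put $k=1_{B_l}$. By Step 2, $\langle k\rangle\to1/M$. Moreover $\tilde k$ can be chosen with values in $[0,1/M]$ and equal to $1/M$ on all later blocks.

For $g$ in the cube, (16) gives

$$\langle k\tilde g^2\rangle=\langle g\rangle^2/M-2\langle g\tilde g\tilde k\rangle+o(1). \tag{26}$$

Suppose $g$ is supported on the later blocks. By (15),

$$2\langle g\tilde g\tilde k\rangle=2\langle g\tilde g\rangle/M=\langle g\rangle^2/M+o(1).$$

Thus $\langle k\tilde g^2\rangle\to0$, and consequently $\langle k|Ag|\rangle\to0$.

Suppose instead that $g$ is supported on $B_l$, and put $\alpha=\langle k|\tilde g|\rangle$. The Cauchy–Schwarz inequality and (26) give

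$$\alpha^2\le\langle k\rangle\langle k\tilde g^2\rangle\le M^{-4}+2M^{-2}\alpha+o(1).$$

Hence $\alpha\le3M^{-2}+o(1)$.

Apply these conclusions in (19), with $P,R$ attaining the maximum in (18) for each scheme. The first two terms of each summand tend to zero, and the other two total at most $4M^{-2}+o(1)$. By (11) and (18), $\limsup\delta\le C/M$. Since $M$ is arbitrary, the lemma follows. □

**THEOREM 4.1.** *For any sequence of schemes of the form* (3), *the following are equivalent.*

(a) *$J_S\to J$ for every problem satisfying* (2).

(b) *$J_S\to J$ for every such problem with $C^\infty$ data and one unconstrained scalar control.*

(c) *$J_S\to0$ for the single problem* (T1).

(d) *$\delta\to0$.*

*Proof.* Lemma 4.1 shows that (c) implies (d), and Theorem 2.1 shows that (d) implies (a). Clearly (a) implies (b).

Assume (b). The problem with $\dot x=\sin u$ and cost $x(1)$ shows that $\sum|b_i|\to1$. In (T1), replace the control by the sine of an unconstrained control. Mollify $q$ and $\varphi$, changing each uniformly by at most $\eta$ and retaining their Lipschitz constants. This changes $J$ by at most $2\eta$, and $J_S$ by at most $\eta(1+\sum|b_i|)$. By (b), $\limsup\varepsilon_1\le4\eta$ for every $\eta>0$. This proves (c). □

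The cubic term in (T1) is needed. The scheme $b_j=1/N$, $a_{ij}=b_j/2$ satisfies (15) exactly, and has $|Ag|\le\frac12$ on the cube. Yet all its nodes $c_i$ equal $\frac12$, and its defect does not tend to zero.

## 5. Examples and discussion of results

*One-step schemes.* Suppose schemes $S_k$, each with nonnegative weights of sum 1, are used on consecutive intervals of lengths $h_k$, where $\sum h_k=1$. If the evaluations are numbered interval by interval, $A-E$ is block diagonal. Hence

$$\delta\le\sum_kh_k^2\,\delta(S_k). \tag{27}$$

A consistent Runge–Kutta method with nonnegative weights thus has $\delta=O(\max h_k)$. A negative weight keeps the second term of (4) away from zero.

*Multistep schemes.* Consider a consistent $r$-step method with characteristic polynomials $\rho,\sigma$ satisfying the root condition. Let its starting values have the form $z+h\sum_{j<r}s_{ij}f(y_j,v_j)$, with fixed $s_{ij}$. The first $r$ columns of $A$ have entries $O(h)$. The remaining entries are $a_{ij}=h\gamma_{i-j}$ for $j\le i$ and zero otherwise, and $b$ is the last row. Partial fraction expansion of $\sigma/\rho$ gives

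$$\gamma_k=\sum_{\rho(\xi)=0,\ |\xi|=1}\lambda_\xi\,\xi^k+O(\vartheta^k),\qquad \lambda_\xi=\frac{\sigma(\xi)}{\xi\rho'(\xi)},\qquad \vartheta<1 .$$

If 1 is the only root on the unit circle, then $\gamma_k=1+O(\vartheta^k)$. Each term of (4) is then $O(h)$.

Suppose instead that $-1$ is a root, and write $\lambda=\lambda_{-1}$. For every scheme and every $g$ in the cube, (4) implies

$$\Big|\sum_ib_ig_i(Ag)_i-\tfrac12\Big(\sum_ib_ig_i\Big)^2\Big|\le\delta .$$

Let $g_i=\pm1$ alternate, with last entry $+1$. Then $(Ag)_i=\lambda\,ih\,g_i+O(h)$, so

$$\delta\ge\tfrac12|\lambda-\lambda^2|-O(h).$$

The two Milne schemes of [12] have $\lambda=-1/3$ and $\lambda=-19/45$. Both therefore fail (T1).

*Collocation.* Given distinct points $c_i\in[0,1]$, let $\Pi g$ be the polynomial of degree less than $N$ with values $g_i$ at $c_i$. Collocation with a state polynomial of degree $N$ is the scheme

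$$(Ag)_i=\int_0^{c_i}\Pi g,\qquad \sum_ib_ig_i=\int_0^1\Pi g .$$

**THEOREM 5.1.** *For the Legendre Gauss, Radau and Lobatto points, and for the Chebyshev zeros and extrema, $3/(4N)\le\delta\le C/N$. Thus $|J_S-J|=O(1/N)$ for every problem with convex velocities satisfying* (2).

*Proof.* Only the upper bound remains, and $N$ may be taken large. In all five cases the weights are positive [5] and have sum 1.

By Freud's theorem [9], the indicator of $[0,t]$ lies between two polynomials of degree less than $N$ whose integrals differ by at most $C/N$. The rule integrates both exactly. Hence the distribution function of the weights differs from $t$ by at most $C/N$. In particular $\|b\|^2\le\max b_i\le C/N$.

For $g$ in the cube and polynomials $\psi$ of degree at most $N/2$, we claim that

$$\int_0^1|\Pi g|\le C,\qquad \Big|\int_0^1\psi\,\Pi g-\sum_ib_i\psi(c_i)g_i\Big|\le\frac CN\max_{[0,1]}|\psi|. \tag{28}$$

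The Legendre rules integrate $\psi\,\Pi g$ exactly. They also integrate $(\Pi g)^2$ exactly or, in the Lobatto case, overestimate it. This proves (28) for them.

For the Chebyshev rules, use the aliasing argument of [22] on $[-1,1]$. By discrete orthogonality, the Chebyshev coefficients of $\Pi g$ have bounded $\ell^2$ norm. This gives the first bound. By Parseval's identity, the coefficients of $\psi\,\Pi g$ have $\ell^2$ norm at most $C\max|\psi|$.

The rule is exact on $T_k$ for $k<N$. For $N\le k\le3N/2$, the polynomial $T_k$ agrees at the nodes with 0 or with some $\pm T_j$, where $N/2-2\le j<N$. Since $\int T_j=O(j^{-2})$, the quadrature error on $T_k$ is $O(N^{-2})$. The Cauchy–Schwarz inequality now gives the second bound in (28).

Finally, let

$$D(t)=\int_0^t\Pi g-\sum_{c_j<t}b_jg_j,\qquad \theta(t)=\int_t^1\operatorname{sign}D .$$

Then $D(c_i)=(Ag-Eg)_i$, and

$$\int_0^1|D|=\int_0^1\theta\,\Pi g-\sum_jb_j\theta(c_j)g_j .$$

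By Jackson's theorem [6], the 1-Lipschitz function $\theta$ is uniformly within $C/N$ of a polynomial of degree at most $N/2$. Thus (28) gives $\int|D|\le C/N$.

By (28) again, $|D|$ has variation at most $C$. The quadrature error for a function of bounded variation is at most its variation times the uniform distance between the distribution functions (Koksma's inequality). Hence $\sum b_i|D(c_i)|\le C/N$. □

*Discussion.* The estimates apply to controls as well as costs. With convex velocities and $\delta\le\frac12$, (7) and Theorem 2.1 show that an optimal discrete control, held constant on the intervals $I_i$, is optimal for (1) to within $C\delta$. If the cost exceeds $J$ by at least a fixed positive multiple of $\|u-u^*\|_{L^2}^2$, that step control is within $O(\sqrt\delta)$ of $u^*$.

These are worst case rates. They are compatible with the higher orders attained on smooth coercive problems. Unbounded dynamics, state constraints, and controls shared between evaluations are not covered. No rate has been proved from (T1) alone, and it remains open whether some fixed finite dimensional problem has error comparable to $\delta$ itself for every scheme of small defect.
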